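# Coverings of Banach spaces by reproducing Bishop-Phelps cones given by an equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which real Banach spaces can be renormed so that every vector lies in a reproducing Bishop-Phelps cone given by an equation. Call a cone $M$-reproducing if every vector $y$ is a difference $u-v$ of two of its elements with $\|u\|+\|v\|\le M\|y\|$. We construct such a renorming, with any constant $M>3$, for every space that has a separable dual and an infinite dimensional quotient with an unconditional basis. This includes the Hilbert space $l_2$. The threshold is sharp: for a space with separable dual, a constant $M<3$ is possible only if the space is isomorphically polyhedral. Every constant $M>1$ is possible for separable spaces that are isomorphically polyhedral or have a nonseparable dual. As an application, $l_2$ has an equivalent norm for which all extreme points of the unit ball are geometric unitaries.

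## 1. Introduction

A functional $\ell$ of norm one on a real Banach space $X$ determines the closed convex cone
$$C(\ell)=\{x\in X:\ \ell(x)=\|x\|\}.$$
This is the limiting case of the cones of Bishop and Phelps [3]. Ha and Jahn [9] call it a *Bishop-Phelps cone (BP cone) given by an equation*. To serve as an ordering cone, $C(\ell)$ should not be too thin. A basic requirement is that it be *reproducing*, that is, $C(\ell)-C(\ell)=X$, so that any two vectors have a common upper bound.

Reproducing and nonreproducing cones of this kind both occur [9, Remark 2.2]. In a strictly convex space the nontrivial ones are rays, whereas a suitable renorming of any space produces one with interior points [9, Proposition 3.1 and Theorem 4.2]. Several examples in [9] display a much stronger feature. The spaces $l_1$ and $L^1_{[0,1]}$ are unions of orthants, the space $c_0$ is a union of Lorentz cones, and all these cones are reproducing BP cones given by an equation. This suggests a question which, to our knowledge, has not been studied.

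**Which Banach spaces can be renormed so that they are covered by reproducing BP cones given by an equation? Can this be done in the Hilbert space $l_2$?**

We treat the question quantitatively. A cone is $M$-reproducing if each $y\in X$ can be written as $u-v$ with $u,v$ in the cone and $\|u\|+\|v\|\le M\|y\|$. Let $\operatorname{rep}(X)$ be the infimum of all $M$ such that, in some equivalent norm, $X$ is covered by $M$-reproducing BP cones given by an equation.

The closest earlier results point towards a negative answer for $l_2$. A covering of a separable space by such cones with interior points is countable. By Fonf's theorems [6, 7], which extend work of Lindenstrauss and Phelps [11], the space is then isomorphically polyhedral, and it contains $c_0$ if it is infinite dimensional. See [4] for recent work on coverings of this type. For separable spaces, a covering with $M=1$ exists exactly in the CL-spaces of Fullerton [8]. Martín and Payá [14] proved that the dual of an infinite dimensional real CL-space contains $l_1$. So either condition rules out $l_2$.

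In the positive direction, Partington's renorming with property $\beta$ [15] (see also [5]) provides a norming set of functionals whose cones have interior points. The supremum over this set need not be attained, however, and so the cones need not cover the space.

**Our main result** answers the question for $l_2$ affirmatively and locates the exact threshold. For an infinite dimensional separable Banach space $X$ we prove the following.

* If $X^*$ is nonseparable or $X$ is isomorphically polyhedral, then $\operatorname{rep}(X)=1$.
* In all other cases $\operatorname{rep}(X)\ge 3$. Equality holds if, in addition, $X$ has an infinite dimensional quotient with an unconditional basis.

In particular, $\operatorname{rep}(l_p)=\operatorname{rep}(L^p_{[0,1]})=3$ for $1<p<\infty$.

Section 2 contains the definitions and examples, and Section 3 the lower bound. The principal construction, for constants above 3, occupies Section 4. Constants close to 1 are treated in Section 5. In Section 6 we combine these results and apply them to extreme points in reflexive spaces.

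## 2. Reproducing BP cones given by an equation and covering norms

This section fixes the terminology and relates our coverings to sets of additivity of the norm and to CL-spaces.

All Banach spaces are real and nonzero. We write $B_X$ and $S_X$ for the closed unit ball and the unit sphere of $X$, and $\operatorname{ext}K$ for the set of extreme points of a convex set $K$. For $\ell\in S_{X^*}$ we put
$$F(\ell):=C(\ell)\cap S_X=\{x\in B_X:\ \ell(x)=1\}.$$
A set $\mathcal B\subset B_{X^*}$ is a *boundary* if for each $x\in X$ there is $f\in\mathcal B$ with $f(x)=\|x\|$. By the Krein-Milman theorem, $\operatorname{ext}B_{X^*}$ is a boundary.

**Definition 2.1.** Let $M\ge1$.

(a) For $\ell\in S_{X^*}$, the cone $C(\ell)$ is *$M$-reproducing* if for every $y\in X$ there are $u,v\in C(\ell)$ with $y=u-v$ and $\|u\|+\|v\|\le M\|y\|$. Equivalently,
$$B_X\subset M\operatorname{conv}\big(F(\ell)\cup-F(\ell)\big).\tag{1}$$

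(b) The norm of $X$ is *$M$-covering* if every vector belongs to an $M$-reproducing cone $C(\ell)$ with $\|\ell\|=1$.

(c) The *reproducing index* $\operatorname{rep}(X)$ is the infimum of all $M$ for which $X$ has an equivalent $M$-covering norm, where $\inf\emptyset=\infty$.

Note that $C(-\ell)=-C(\ell)$ is $M$-reproducing whenever $C(\ell)$ is. We will verify the definition in the following form.

**Lemma 2.1.** *Let $\|\ell\|=1$. If for every $y\in B_X$ there is $b\in X$ with $b+y,\,b-y\in C(\ell)$ and $\ell(b)\le M$, then $C(\ell)$ is $M$-reproducing.*

*Proof.* Take $u=(b+y)/2$ and $v=(b-y)/2$. Then $y=u-v$ and $\|u\|+\|v\|=\ell(b)\le M$. The general case follows by scaling. □

**Example 2.1.** (a) In $l_1$, the orthants $\{x:\ s_ix_i\ge0\text{ for all }i\}$ with $s_i\in\{-1,1\}$ are BP cones given by an equation [9, Proposition 5.1]. They cover the space and are 1-reproducing.

(b) The space $c_0$ is covered by the Lorentz cones $\{x:\ \pm x_i=\|x\|\}$ of [9, Proposition 4.6]. They are also 1-reproducing. Indeed, for $\ell(x)=x_i$ and $\|y\|\le1$, apply Lemma 2.1 to the vector $b$ with $b_i=1$ and $b_k=y_iy_k$ for $k\ne i$.

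Every convex cone on which the norm is additive lies in a BP cone given by an equation [9, Theorem 3.1(i)]. In a separable space, the covering property says that this BP cone can always be chosen $M$-reproducing.

**Proposition 2.1.** *For a separable Banach space $X$ and $M\ge 1$, the following are equivalent.*

(i) *The norm is $M$-covering.*

(ii) *Every convex cone on which the norm is additive is contained in an $M$-reproducing BP cone given by an equation.*

(iii) *Every maximal convex subset $F$ of $S_X$ satisfies $B_X\subset M\operatorname{conv}(F\cup-F)$.*

*Proof.* (i)⇒(ii). Let the norm be additive on a convex cone $K\neq\{0\}$, and let $(x_n)$ be dense in $K\cap S_X$. The vector $x=\sum_{n\ge1}2^{-n}x_n$ has norm one and lies in an $M$-reproducing cone $C(\ell)$. From $\ell(x)=1$ we get $\ell(x_n)=1$ for all $n$. Hence $K\subset C(\ell)$.

(ii)⇒(iii). The norm is additive on the cone generated by $F$. So $F\subset F(\ell)$ for some $\ell$ satisfying (1), and $F=F(\ell)$ by maximality.

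(iii)⇒(i). By Zorn's lemma, each unit vector lies in a maximal convex subset $F$ of $S_X$. Separating $F$ from the open unit ball, we find $\ell\in S_{X^*}$ with $F=F(\ell)$. □

For $M=1$, condition (iii) is the definition of a real CL-space.

A Banach space is *polyhedral* if the unit ball of each finite dimensional subspace is a polytope. It is *isomorphically polyhedral* if this holds for some equivalent norm. We need the following result.

**Theorem 2.1** (Fonf [6, 7]; see also [4]). *A separable Banach space is isomorphically polyhedral if and only if it has an equivalent norm with a countable boundary. Every infinite dimensional space of this kind contains an isomorphic copy of $c_0$.*

**Remark 2.1.** Near an interior point of $C(\ell)$ the norm coincides with $\ell$. Different functionals in $S_{X^*}$ therefore give cones with disjoint interiors, and in a separable space only countably many of these interiors are nonempty. By Theorem 2.1, a covering of a separable space that is not isomorphically polyhedral must use uncountably many cones with empty interior.

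## 3. BP cones with a reproducing constant below 3

We show that functionals whose cones are $M$-reproducing with $M<3$ cannot be close to each other.

**Lemma 3.1.** *Let $\ell_1,\ell_2\in S_{X^*}$ be distinct. If $C(\ell_1)$ and $C(\ell_2)$ are $M$-reproducing, then $\|\ell_1-\ell_2\|\ge3-M$.*

*Proof.* By (1),
$$\|g\|\le M\sup_{F(\ell_i)}|g|\qquad\text{for all }g\in X^*\text{ and }i=1,2.\tag{2}$$
Put $h=\ell_1-\ell_2$. Then $h\ge0$ on $F(\ell_1)$ and $h\le0$ on $F(\ell_2)$. By (2), the numbers $a_i=\sup_{F(\ell_i)}|h|$ satisfy $0<a_i\le\|h\|\le2$. Interchanging $\ell_1$ and $\ell_2$ if necessary, we may assume that $a_1\le a_2$.

Let $g=\ell_1-(2/a_1)h$. On $F(\ell_1)$ we have $|g|\le1$, so (2) gives $\|g\|\le M$. On $F(\ell_2)$ we have $g=1+(2/a_1-1)|h|$. Consequently,
$$M\ge1+\Big(\frac2{a_1}-1\Big)a_2\ge 3-a_1\ge3-\|h\|.\qquad\square$$

**Theorem 3.1.** *Let $X^*$ be separable. If $X$ has an equivalent $M$-covering norm with $M<3$, then $X$ is isomorphically polyhedral.*

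*Proof.* Equip $X$ with this norm. The functionals $\ell\in S_{X^*}$ with $M$-reproducing cones form a boundary. By Lemma 3.1 their mutual distances are at least $3-M>0$, so this boundary is countable. Now apply Theorem 2.1. □

## 4. Coverings with constants above 3 in spaces with separable dual

The aim of this section is the following theorem.

**Theorem 4.1.** *Suppose that $X^*$ is separable and that $X$ has an infinite dimensional quotient with an unconditional basis. Then for every $M>3$ there is an equivalent norm on $X$ for which $C(\ell)$ is $M$-reproducing for every extreme point $\ell$ of the dual unit ball. In particular, this norm is $M$-covering.*

In renormings with property $\beta$ [15], the members of a norming set are perturbed by functionals from a biorthogonal system. We use this idea on infinitely many scales. At scale $j$, we cover $B_{X^*}$ by countably many small sets and attach to each of them a finite set of perturbations with $0$ in its convex hull. An extreme point of the new dual ball must then carry a perturbation at every scale. Unconditionality allows us to control all scales with a single vector.

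The next lemma supplies the perturbations.

**Lemma 4.1.** *Let $X$ have an infinite dimensional quotient with an unconditional basis, and let $0<\varepsilon<1$. After an equivalent renorming of $X$, there are pairwise disjoint finite sets $D_{j,i}\subset 2B_{X^*}\setminus\{0\}$ $(j,i\in\mathbb N)$ with the following properties, where $D_j:=\bigcup_iD_{j,i}$.*

(a) *$0\in\operatorname{conv}D_{j,i}$ for all $j,i$. Moreover, $\lim_{i\to\infty}\max_{d\in D_{j,i}}|d(x)|=0$ for all $j$ and all $x\in X$.*

(b) *For every $d_1\in D_1$ there is $x_0\in B_X$ such that $d_1(x_0)\ge1-\varepsilon$, $|d(x_0)|\le\varepsilon$ for $d\in D_1\setminus\{d_1\}$, and $d(x_0)=0$ for $d\in\bigcup_{j\ge2}D_j$.*

(c) *For every $y\in B_X$ and every choice of $d_j\in D_j$ $(j\ge2)$ there is $\hat y\in X$ such that $\|\hat y\|\le1+\varepsilon$, $d(\hat y)=0$ for $d\in D_1$, and, for both signs,*
$$(d_j-d)(\hat y\pm y)\ge\varepsilon2^{-j}\qquad\text{for all }j\ge2\text{ and }d\in D_j\setminus\{d_j\}.\tag{3}$$

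*Proof.* Let $Q:X\to Z$ be a bounded linear surjection onto a space with a normalized 1-unconditional basis $(z_n)$. Denote the coordinate functionals by $z_n^*$.

We may assume that either $(z_n^*)$ is weakly null or $Z=c_0$ with its usual basis. Indeed, if $(z_n^*)$ is not weakly null, there are $\Phi\in B_{Z^{**}}$, $\theta>0$ and an infinite set $N$ with $|\Phi(z_n^*)|\ge\theta$ for $n\in N$. Unconditionality gives $\|\sum_{n\in N}a_nz_n^*\|\ge\theta\sum_{n\in N}|a_n|$ for finite sums. By duality, $(z_n)_{n\in N}$ is equivalent to the usual basis of $c_0$. Its closed span is complemented in $Z$, so $c_0$ is a quotient of $X$.

By the open mapping theorem, there is $L>0$ such that each $z\in Z$ has a preimage of norm at most $L\|z\|$. We replace the norm of $X$ by $\max\{\|Qx\|,\|x\|/L\}$. Then $\|Q\|\le1$, and each $z\in Z$ has a preimage of norm $\|z\|$, which we call a *lifting* of $z$. The functionals $e_n:=z_n^*\circ Q$ are linearly independent, have norm one and tend to $0$ weak\*. Split $\mathbb N$ into infinite sets $N_1,N_2,\dots$. The elements of $D_j$ will be linear combinations of the $e_n$ with $n\in N_j$.

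Choose an integer $m\ge1/\varepsilon$ and disjoint sets $G_{1,i}\subset N_1$ with $m$ elements each. Put
$$D_{1,i}=\Big\{e_n-\frac1m\sum_{k\in G_{1,i}}e_k:\ n\in G_{1,i}\Big\}.$$
If $d_1$ is the element corresponding to $n$, then a lifting $x_0$ of $z_n$ satisfies (b).

For $j\ge2$ we distinguish the two possibilities for $Z$. In both cases, disjointness and (a) will be clear from the definition, and only (c) needs proof. We write $y_n=e_n(y)$ and $\kappa_j=\varepsilon2^{1-j}$, so that $\sum_{j\ge2}\kappa_j=\varepsilon$.

*Case 1: $(z_n^*)$ is weakly null.* Then $(e_n)$ is weakly null. By Mazur's theorem, there are disjoint finite sets $G_{j,i}\subset N_j$ and functionals $a_{j,i}\in\operatorname{conv}\{e_n:n\in G_{j,i}\}$ with $\|a_{j,i}\|\le\varepsilon2^{-j}/6$. Put
$$D_{j,i}=\{e_n-a_{j,i}:\ n\in G_{j,i}\}.$$
Let $n_j\in N_j$ be the index corresponding to $d_j$. Define $z\in Z$ by
$$z_n^*(z)=\begin{cases}0,&n\in N_1,\\ |y_n|+\kappa_j,&n=n_j,\ j\ge2,\\ -|y_n|,&\text{otherwise}.\end{cases}$$
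By unconditionality, $z$ exists and $\|z\|\le\|Qy\|+\varepsilon\le1+\varepsilon$. Let $\hat y$ be a lifting of $z$. Then $e_{n_j}(\hat y\pm y)\ge\kappa_j$, while $e_n(\hat y\pm y)\le0$ for $n\in N_j\setminus\{n_j\}$. Since $\|\hat y\pm y\|\le3$, the left-hand side of (3) is at least
$$\kappa_j-2\cdot3\cdot\frac{\varepsilon2^{-j}}6=\varepsilon2^{-j}.$$

*Case 2: $Z=c_0$.* Put $D_{j,i}=\{e_n,-e_n\}$, where $n$ is the $i$th element of $N_j$. Write $d_j=s_je_{n_j}$ with $s_j\in\{-1,1\}$. Let $t_j=\max_{n\in N_j}|y_n|$, and choose $\alpha_j\in[-1,1]$ with $s_jy_{n_j}=\alpha_jt_j$. Since $t_j\to0$, the formula
$$z_n^*(z)=\begin{cases}0,&n\in N_1,\\ s_j(t_j+\kappa_j),&n=n_j,\ j\ge2,\\ \alpha_jy_n,&n\in N_j\setminus\{n_j\},\ j\ge2\end{cases}$$
defines $z\in c_0$ with $\|z\|\le1+\varepsilon$. For a lifting $\hat y$ of $z$ we have
$$d_j(\hat y\pm y)=(1\pm\alpha_j)t_j+\kappa_j,\qquad |e_n(\hat y\pm y)|\le(1\pm\alpha_j)t_j\quad(n\in N_j\setminus\{n_j\}).$$
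This gives (3) for $d=\pm e_n$ with $n\neq n_j$, and also for $d=-d_j$. □

*Proof of Theorem 4.1.* Choose $0<\varepsilon\le1/30$ with $3+15\varepsilon\le M$. Let the norm $\|\cdot\|$ and the sets $D_{j,i}$ be given by Lemma 4.1. Put
$$\delta_1=\frac1\varepsilon,\qquad\delta_j=\varepsilon2^{-j}\quad(j\ge2),\qquad\eta_j=\varepsilon^24^{-j-2}\quad(j\ge1).$$
Take a norm dense sequence $(g_i)$ in $B_{X^*}$ and let
$$A_{j,i}=\{f\in B_{X^*}:\ \|f-g_i\|\le\eta_j/2\}.$$
For fixed $j$, these sets are weak\* closed, have diameter at most $\eta_j$, and cover $B_{X^*}$.

*Step 1: the norm.* Call a sequence
$$(f,d_1,d_2,\dots)\in B_{X^*}\times\prod_{j\ge1}\big(D_j\cup\{0\}\big)$$
*admissible* if $f\in A_{j,i}$ whenever $d_j\in D_{j,i}$. Its *value* is the functional
$$p=f+\sum_{j\ge1}\delta_jd_j.$$
Let $S$ be the set of values of all admissible sequences. Let $P\subset S$ be the set of values of those admissible sequences in which no $d_j$ is zero.

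By Lemma 4.1(a), each set $D_j\cup\{0\}$ is weak\* compact and its nonzero points are isolated. Hence the nonadmissible sequences form an open subset of the above compact product. The value depends weak\* continuously on the sequence, because the series converges uniformly. Thus $S$ is weak\* compact. It is bounded and contains $B_{X^*}$. Therefore
$$\|x\|':=\max_{p\in S}|p(x)|$$
is an equivalent norm with $\|x\|'\ge\|x\|$. Its dual unit ball $K$ is the weak\* closed convex hull of $S\cup-S$.

*Step 2: the extreme points.* Milman's theorem gives $\operatorname{ext}K\subset S\cup-S$. Suppose that $p$ is the value of an admissible sequence with $d_j=0$ for some $j$. Choose $i$ with $f\in A_{j,i}$. The sequence remains admissible if $d_j$ is replaced by any element of $D_{j,i}$, so $p+\delta_jD_{j,i}\subset S$. Now $0$ lies in $\operatorname{conv}D_{j,i}$ but not in $D_{j,i}$. Hence $p$ is not an extreme point of $K$. It follows that
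$$\operatorname{ext}K\subset P\cup-P\qquad\text{and}\qquad\|x\|'=\max_{p\in P}|p(x)|\quad\text{for all }x\in X.\tag{4}$$

*Step 3: the cones.* Let $p\in P$ be the value of an admissible sequence $(f,d_1,d_2,\dots)$ with all $d_j\neq0$, and let $\|y\|'\le1$. Then $\|y\|\le1$. Take $x_0$ and $\hat y$ from Lemma 4.1(b) and (c), and put $v=\varepsilon x_0$.

Let $p'\in P$ be arbitrary, with an admissible sequence $(f',d_1',d_2',\dots)$ in which all $d'_j\ne0$. Since $p'(v)=\varepsilon f'(x_0)+d_1'(x_0)$, we have
$$p'(v)\ge1-2\varepsilon\ \text{ if }d_1'=d_1,\qquad|p'(v)|\le2\varepsilon\ \text{ if }d_1'\ne d_1.\tag{5}$$
Since $d_1'(\hat y)=0$ and $\|\sum_{j\ge2}\delta_jd_j'\|\le\varepsilon$, we also have
$$|p'(\hat y)|\le(1+\varepsilon)^2\le1+3\varepsilon.\tag{6}$$

Choose $\mu$ so that $b:=\hat y+\mu v$ satisfies $p(b)=3+15\varepsilon$. Applying (5) and (6) to $p$ itself gives
$$0<\mu\le\frac{4+18\varepsilon}{1-2\varepsilon}\le5.$$
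Let $w$ be either of the vectors $b\pm y$. Then
$$p(w)\ge2+15\varepsilon\qquad\text{and}\qquad\|w\|\le2+6\varepsilon\le3.$$
We claim that $|p'(w)|\le p(w)$.

If $d_1'\ne d_1$, then (5) and (6) yield
$$|p'(w)|\le(1+3\varepsilon)+10\varepsilon+1\le p(w).$$

Now let $d_1'=d_1$. Then $p'(v)>0$, so $-p'(w)\le2+3\varepsilon\le p(w)$. It remains to show that $p'(w)\le p(w)$. If $d_j'=d_j$ for all $j$, then $\|f-f'\|\le\eta_j$ for all $j$, and so $p'=p$. Otherwise, let $k\ge2$ be the first index with $d_k'\ne d_k$. Since $d'_{k-1}=d_{k-1}\ne0$, admissibility gives $\|f-f'\|\le\eta_{k-1}$. The functionals $d_j,d_j'$ with $j\ge2$ vanish at $v$. Hence
$$(p-p')(w)=(f-f')(w)+\sum_{j\ge k}\delta_j(d_j-d_j')(\hat y\pm y).$$
By (3), every term of the series is nonnegative, and the first one is at least $\varepsilon^24^{-k}$. Therefore
$$(p-p')(w)\ge-3\varepsilon^24^{-k-1}+\varepsilon^24^{-k}>0,$$
which proves the claim.

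By (4) and the claim, $\|w\|'=p(w)>0$. As $p\in K$, the functional $p$ has norm one in the dual of $(X,\|\cdot\|')$. Both vectors $b\pm y$ lie in its BP cone, and $p(b)\le M$. By Lemma 2.1 this cone is $M$-reproducing. In view of (4), the proof is complete. □

**Remark 4.1.** For the norm just constructed, *every* BP cone given by an equation has empty interior. Suppose that $x$ is an interior point of such a cone. Then $x$ has a unique norming functional. By (4), after a change of sign we may assume that it is some $p\in P$.

For $j\ge2$, replacing $d_j$ by another element $d_j'$ of the same set $D_{j,i}$ gives another element of $P$. So $h_j=d_j-d_j'$ is nonnegative on $C(p)$, and hence $h_j(x)\ge\theta\|h_j\|$ for some $\theta>0$ independent of $j$. But $h_j$ has the form $e_n-e_{n'}$ or $\pm2e_n$ with indices in $N_j$. Thus $\|h_j\|\ge1$ and $h_j(x)\to0$, a contradiction.

## 5. Coverings with constants close to 1

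We now show that, among separable spaces, Theorem 3.1 describes the only obstruction to constants arbitrarily close to 1. We begin with a criterion for a point evaluation to generate an $M$-reproducing cone. The first half of its proof is a version of Bishop's construction of peak functions [2].

**Lemma 5.1.** *Let $X$ be a Banach space of bounded continuous functions on a topological space $\Omega$, with the supremum norm. Let $\omega\in\Omega$ and $0<\rho\le1/4$. Suppose that for each open neighbourhood $U$ of $\omega$ there is $x_U\in X$ with*
$$x_U(\omega)=1,\qquad-\rho\le x_U\le1+\rho\ \text{ on }\Omega,\qquad x_U\le\rho\ \text{ on }\Omega\setminus U.$$
*Then $\ell(x):=x(\omega)$ has norm one, and $C(\ell)$ is $(1-\rho)^{-1}$-reproducing.*

*Proof.* Let $\psi:\Omega\to[0,1-\rho]$ be continuous with $\psi(\omega)=0$. We first find $x\in X$ with
$$x(\omega)=1\qquad\text{and}\qquad-\rho\le x\le1-\psi.\tag{7}$$
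Choose inductively open neighbourhoods $U_1\supset U_2\supset\cdots$ of $\omega$ such that, with $x_n=x_{U_n}$,
$$\psi\le2^{-n-2}\quad\text{and}\quad x_k\le1+2^{-n-2}\ \ (k<n)\qquad\text{on }U_n.$$
Put $x=\sum_{n\ge1}2^{-n}x_n$. Only the upper bound in (7) needs checking. Outside $U_1$ we have $x\le\rho\le1-\psi$. On $\bigcap_nU_n$ we have $\psi=0$ and $x\le1$. On $U_n\setminus U_{n+1}$ we have
$$x\le(1-2^{1-n})(1+2^{-n-2})+2^{-n}(1+\rho)+2^{-n}\rho\le1-2^{-n-2}\le1-\psi.$$
This proves (7). The choice $\psi=0$ shows that $\|\ell\|=1$.

Now let $y\in B_X$ and $a=y(\omega)$. If $|a|=1$, then $b=ay$ satisfies $b\pm y\in C(\ell)$ and $\ell(b)=1$. Suppose that $|a|<1$ and put $\mu=(1-a^2)/(1-\rho)$. For $\lambda\in\{a+1,a-1\}$ we have
$$\lambda(t-a)\le|\lambda|-\lambda a=1-a^2\qquad\text{for all }t\in[-1,1].\tag{8}$$
Hence the function
$$\psi=\mu^{-1}\max\{(a+1)(y-a),\,(a-1)(y-a)\}$$
takes values in $[0,1-\rho]$ and vanishes at $\omega$. Choose $x$ as in (7) and put $b=ay+\mu x$.

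Each of the vectors $b\pm y$ has the form $w=\lambda y+\mu x$ with $\lambda=a\pm1$, and $w(\omega)=\lambda a+\mu$. By (7) and the definition of $\psi$,
$$w\le\lambda y+\mu-\mu\psi\le\lambda a+\mu.$$
By (7) and (8),
$$-w\le-\lambda y+\mu\rho\le\lambda a+(1-a^2)+\mu\rho=\lambda a+\mu.$$
Thus $b\pm y\in C(\ell)$. Finally, $\ell(b)=a^2+\mu\le(1-\rho)^{-1}$, so Lemma 2.1 applies. □

Let $\Delta=\{0,1\}^{\mathbb N}$ be the Cantor set. A *cylinder* is a subset of $\Delta$ obtained by prescribing finitely many initial digits. In the next proposition, $I$ is either a discrete space or $\Delta$. Its *basic sets* are the singletons in the first case and the cylinders in the second.

**Proposition 5.1.** *Let $m\ge36$ be an integer and let $\Omega=I\times\{1,\dots,m\}$. Assume the following.*

(a) *There is a weak\* continuous map $q:I\to B_{X^*}$ whose range is a boundary.*

(b) *There are a bounded linear operator $R:X\to C_0(\Omega)$ and $L>0$ such that, for every basic set $V$ and every $k\le m$, some $x\in LB_X$ satisfies $\|Rx-\mathbf 1_{V\times\{k\}}\|_\infty\le1/m$.*

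*Then $X$ has an equivalent $M$-covering norm with $M=(m-4)/(m-12)$. If $I$ is discrete, the covering cones can be taken with nonempty interior.*

*Proof.* Put $\gamma=1/(mL)$ and define
$$Tx(s,k)=Rx(s,k)-\frac1m\sum_{r=1}^mRx(s,r)+\gamma\,q(s)(x),\qquad\|x\|'=\|Tx\|_\infty.$$
The function $Tx$ is bounded and continuous, and its mean over $k$ equals $\gamma q(s)(x)$. By (a), it takes a value at least $\gamma\|x\|$. Hence $\|\cdot\|'$ is an equivalent norm.

The supremum of $|Tx|$ is always attained. If it equals $\gamma\|x\|$, we have just seen this. If it is larger, it can be computed on a compact subset of $\Omega$, because $Tx$ differs from an element of $C_0(\Omega)$ by at most $\gamma\|x\|$. Thus the functionals $\pm\ell_\omega$, where $\ell_\omega(x)=Tx(\omega)$, form a boundary for $\|\cdot\|'$.

Let $U$ be an open neighbourhood of $\omega=(s,k)$. Choose a basic set $V\ni s$ with $V\times\{k\}\subset U$, and take $x$ as in (b). Then
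$$\|Tx-\mathbf 1_{V\times\{k\}}\|_\infty\le\frac1m+\frac2m+\frac1m=\frac4m.$$
So the function $Tx/Tx(\omega)$ satisfies the hypotheses of Lemma 5.1 in the space $T(X)$, with $\rho=8/(m-4)\le1/4$. Hence $C(\ell_\omega)$ is $M$-reproducing.

If $I$ is discrete, take $U=\{\omega\}$. The function above equals $1$ at $\omega$ and has modulus at most $1/4$ elsewhere. It therefore corresponds to an interior point of $C(\ell_\omega)$. □

To apply the proposition when $X^*$ is nonseparable, we use the following part of a theorem of Stegall.

**Theorem 5.1** (Stegall [16, Theorem 1]). *Let $X$ be separable and $X^*$ nonseparable. For every $\varepsilon>0$ there is a bounded linear operator $R:X\to C(\Delta)$ such that, for each cylinder $V$, some $x\in X$ satisfies $\|x\|\le1+\varepsilon$ and $\|Rx-\mathbf 1_V\|_\infty\le\varepsilon$.*

**Theorem 5.2.** *Let $X$ be separable. If $X^*$ is nonseparable or $X$ is isomorphically polyhedral, then $X$ has an equivalent $M$-covering norm for every $M>1$.*

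*Proof.* In finite dimensions the $l_1$-norm is 1-covering, so assume that $X$ is infinite dimensional. It suffices to verify the hypotheses of Proposition 5.1 for arbitrarily large $m$.

Suppose that $X^*$ is nonseparable. Take $I=\Delta$ and $m=2^n\ge36$. The ball $B_{X^*}$ is weak\* compact and metrizable, so it is a continuous image of $\Delta$. This gives (a). Identify $\Omega$ with $\Delta$ by letting $k$ encode the first $n$ digits. The sets $V\times\{k\}$ then become cylinders, and Theorem 5.1 with $\varepsilon=1/m$ gives (b).

Suppose that $X$ is isomorphically polyhedral. By Theorem 2.1 we may assume that it has a countable boundary, which gives (a) with $I=\mathbb N$. The space contains a copy of $c_0$, and this copy is complemented by Sobczyk's theorem [13]. Hence there is a bounded linear surjection $R:X\to c_0(\Omega)$. The open mapping theorem gives (b). □

**Example 5.1.** Separability of the dual cannot be replaced by reflexivity in Theorem 3.1. Let $X=l_2(\Gamma)$, where $\Gamma$ has the cardinality of the continuum. Let $I$ be the set $S_{X^*}$ with the discrete topology, and let $q$ be the inclusion map. Since $\Omega$ has the same cardinality as $\Gamma$, we may identify the two sets and take for $R$ the inclusion of $l_2(\Gamma)$ into $c_0(\Gamma)$. Proposition 5.1 shows that $\operatorname{rep}(l_2(\Gamma))=1$, with cones that have interior points. The device of giving each point its own coordinate in a large space is familiar from Klee's coverings [10].

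## 6. Applications

### 6.1. The reproducing index of separable spaces

Theorems 3.1, 4.1 and 5.2 together give the result announced in the introduction.

**Theorem 6.1.** *Let $X$ be an infinite dimensional separable Banach space.*

(i) *If $X^*$ is nonseparable or $X$ is isomorphically polyhedral, then $\operatorname{rep}(X)=1$.*

(ii) *Otherwise $\operatorname{rep}(X)\ge3$. In this case equality holds whenever $X$ has an infinite dimensional quotient with an unconditional basis.*

Thus the index of a separable space never lies strictly between 1 and 3. Among spaces with separable dual, the inequality $\operatorname{rep}(X)<3$ characterizes the isomorphically polyhedral ones.

**Corollary 6.1.** *Let $X$ be an infinite dimensional space with an unconditional basis. Then $\operatorname{rep}(X)=1$ if $X$ contains $l_1$ or is isomorphically polyhedral, and $\operatorname{rep}(X)=3$ otherwise. In particular,*
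$$\operatorname{rep}(l_p)=\operatorname{rep}(L^p_{[0,1]})=3\qquad(1<p<\infty).$$

*Proof.* By James's theorem, a space with an unconditional basis has a nonseparable dual exactly when it contains $l_1$ [13]. The spaces in the last assertion have unconditional bases [13]. Being reflexive, they contain neither $l_1$ nor $c_0$, and so they are not isomorphically polyhedral by Theorem 2.1. □

**Remark 6.1.** The theorem of Martín and Payá quoted in the introduction does not extend to any constant $M>1$, even for separable spaces. The James tree space is separable, and its dual is nonseparable and contains no copy of $l_1$ [12]. By [14] and Proposition 2.1, it has no equivalent 1-covering norm. By Theorem 5.2, it has an equivalent $M$-covering norm for every $M>1$.

### 6.2. Extreme points in reflexive spaces

For a unit vector $u$ of a Banach space $Y$, put
$$n(Y,u)=\inf_{h\in S_Y}\ \sup\{|f(h)|:\ f\in S_{Y^*},\ f(u)=1\}.$$
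The vector $u$ is a *geometric unitary* if $n(Y,u)>0$. Equivalently, its norming functionals span $Y^*$; see [1]. In finite dimensions, these are the vertices of the unit ball. Although the unit ball of an infinite dimensional reflexive space has uncountably many extreme points [11], all of them can be vertices in this sense, with a common constant.

**Corollary 6.2.** *Let $Y$ be an infinite dimensional separable reflexive space.*

(i) *If $Y$ contains an unconditional basic sequence, then for every $0<\kappa<1/3$ it has an equivalent norm such that $n(Y,u)\ge\kappa$ for all $u\in\operatorname{ext}B_Y$.*

(ii) *For $\kappa>1/3$, no equivalent norm on $Y$ has this property.*

*Proof.* Given any equivalent norm on $Y$, put $X=Y^*$, so that $X^*=Y$. For $u\in S_Y$, the set $F(u)\subset X$ is convex and weakly compact. Hence $\operatorname{conv}(F(u)\cup-F(u))$ is closed. By the separation theorem and (1), the cone $C(u)$ is $M$-reproducing if and only if $n(Y,u)\ge1/M$.

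(i) Let $E\subset Y$ be the closed span of an unconditional basic sequence. Then $E^*$ is a quotient of $X$, and it has an unconditional basis because $E$ is reflexive. Apply Theorem 4.1 with $M=1/\kappa$ and give $Y$ the dual norm.

(ii) Since $\operatorname{ext}B_Y$ is a boundary for $X$, the norm of $X$ would be $(1/\kappa)$-covering. By Theorems 3.1 and 2.1, the reflexive space $X$ would then contain $c_0$, which is impossible. □

## Conclusion

Coverings by reproducing BP cones given by an equation are not confined to spaces resembling $c_0$ or $l_1$. After renorming they exist in every space with an unconditional basis. The infimum of the possible constants is then 1 or 3, and it equals 3 for $l_2$.

Two points are not settled here. We have not decided whether $l_2$ has an equivalent norm that is exactly 3-covering. Also, if a space with separable dual is not isomorphically polyhedral and has no infinite dimensional quotient with an unconditional basis, we have proved only that $3\le\operatorname{rep}(X)\le\infty$.
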